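# The sharp leading term in the convergence rate of an accelerated gradient descent method with line search

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the SM method of Stanimirović and Miladinović on strongly convex functions with Lipschitz gradient and condition number $\kappa$. The backtracking parameters $\sigma\in(0,1/2)$ and $\beta<1$ are assumed to satisfy $\beta(1-\sigma)\ge3/4$, as they do in the original experiments. We prove that, from every starting point, $k$ iterations multiply the objective gap by at most $2(1-4/\kappa+C\kappa^{-1-\sigma^3/7})^k$, where $C$ depends only on $\sigma$. The constant $4$ is best possible. Thus, as $\kappa\to\infty$, the method has the same global worst-case rate to leading order as steepest descent with exact line search. For twice continuously differentiable functions we also obtain the sharp asymptotic factor for every condition number.

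**Keywords** Line search · Gradient descent methods · Barzilai–Borwein method · Convergence rate

**Mathematics Subject Classifications (2020)** 90C25 · 90C30 · 65K05

## 1 Introduction

Our subject is the problem
$$\min f(x),\quad x\in\mathbb R^n,\tag{1.1}$$
where $f$ is $m$-strongly (uniformly) convex and has an $M$-Lipschitz gradient, $0<m\le M$. Its minimizer is denoted by $x^*$. For iterates $x_k$ we write
$$g_k=\nabla f(x_k),\quad f_k=f(x_k),\quad D_k=f_k-f(x^*),\quad \kappa=\frac Mm,\quad c=\frac{\kappa-1}{\kappa+1}.$$

The classical benchmark for a scheme $x_{k+1}=x_k-\alpha_kg_k$ is the factor $c^2=1-4/\kappa+O(\kappa^{-2})$. The constant step $2/(m+M)$ attains it, but requires $m$ and $M$. De Klerk, Glineur and Taylor [6] proved it for exact line search. Barré, Taylor and d'Aspremont [1] proved it for variants of the Polyak step, which require $f(x^*)$. For Armijo backtracking with parameters $\sigma,\beta$, the standard guarantee is only $1-2\sigma\min\{m,\beta/\kappa\}$ [3, Section 9.3].

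Another family of methods estimates the curvature from the preceding step. It includes the Barzilai–Borwein (BB) method [2] and its modifications based on function values [5]. On strictly convex quadratics, Raydan [9] proved convergence of the BB method, and Dai and Liao [4] proved R-linear convergence. Li and Sun [7] obtained the factor $1-1/\kappa$ for the gradient, together with an example having the factor $c$. Yang and Yuan [12] recently showed that $c$ is the sharp asymptotic factor. Their extension to nonquadratic functions is local and concerns the method without line search.

The SM method of Stanimirović and Miladinović [10] combines a curvature estimate of this kind with monotone backtracking. Theorem 4.1 of [10] gives linear convergence for twice continuously differentiable uniformly convex functions, with a factor for $\|x_k-x^*\|^2$ no better than $1-2\sigma/\kappa^2$. Theorem 4.2 of [10] treats quadratics whose extreme eigenvalues satisfy $\lambda_n<2\lambda_1$.

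We analyze the unchanged SM method under the standing assumption
$$0<\sigma<\tfrac12,\qquad 0<\beta<1,\qquad \beta(1-\sigma)\ge\tfrac34.\tag{1.2}$$
It covers the values $\sigma=10^{-4}$, $\beta=0.8$ used in [10]. Our main result, Theorem 4.1, gives the global factor
$$1-\frac{4-o(1)}{\kappa}\qquad(\kappa\to\infty,\ \sigma\text{ fixed})$$
for $D_k$, with prefactor $2$, uniformly over all dimensions, objectives and starting points. The constant $4$ cannot be increased. We know of no earlier global bound with this constant for a BB-type method on the whole class (1.1). The comparison is with the steplength rules above; methods with momentum achieve a better order in $\kappa$ [8]. Our second result, Theorem 4.2, carries the asymptotic factor of [12] over to the SM method.

Section 2 recalls the algorithm and gives elementary bounds. Section 3 estimates a weighted mean of the steplengths and the decreases of $f$. Section 4 compares these two quantities and proves the convergence theorems.

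## 2 The accelerated gradient descent algorithm

For $g_k\ne0$ and $\alpha>0$, put
$$\Gamma_k(\alpha)=2\,\frac{f(x_k-\alpha g_k)-f_k+\alpha\|g_k\|^2}{\alpha^2\|g_k\|^2}\in[m,M].$$
Since this number is positive, the safeguard against negative curvature in [10] is never used, and the method takes the following form.

**Algorithm 2.1** The SM method [10].

**Require:** $f$, $x_0$, $\sigma$, $\beta$.

1. Set $k=0$ and $\gamma_0=1$.
2. If $g_k=0$, stop.
3. Let $\alpha_k$ be the first $\alpha$ among $\gamma_k^{-1},\beta\gamma_k^{-1},\beta^2\gamma_k^{-1},\dots$ for which $f(x_k-\alpha g_k)\le f_k-\sigma\alpha\|g_k\|^2$.
4. Set $x_{k+1}=x_k-\alpha_kg_k$ and $\gamma_{k+1}=\Gamma_k(\alpha_k)$.
5. Increase $k$ by one and return to Step 2.

After termination we regard the sequence as constant. The decrease in step $k$ is
$$\delta_k=f_k-f_{k+1}=\alpha_k\left(1-\tfrac12\alpha_k\gamma_{k+1}\right)\|g_k\|^2.\tag{2.1}$$
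A trial step $\alpha$ is accepted exactly when $\alpha\Gamma_k(\alpha)\le2(1-\sigma)$. We call step $k$ *shortened* if $\alpha_k<1/\gamma_k$. In that case $\alpha_k/\beta$ was rejected, so (1.2) gives
$$\alpha_k\Gamma_k(\alpha_k/\beta)>\tfrac32.\tag{2.2}$$

These observations already give the right order in $\kappa$.

**Lemma 2.1** *Let $l=\lceil\log_{3/2}(1/\sigma)\rceil$. Every step with $k\ge1$ satisfies $1/M\le\alpha_k\le1/m$ and $D_{k+l}\le(1-\frac1{2\kappa})D_k$.*

*Proof* The bounds on $\alpha_k$ follow from $\Gamma_j\in[m,M]$ and (2.2). If $\alpha_j\gamma_{j+1}\le3/2$ for some $k\le j<k+l$, then $\delta_j\ge\|g_j\|^2/(4M)$ by (2.1). Otherwise $\alpha_{j+1}\le1/\gamma_{j+1}<\frac23\alpha_j$ for all these $j$. Then $\alpha_k\ge1/(\sigma M)$, and $\delta_k\ge\|g_k\|^2/M$. In both cases we conclude using $\|g_j\|^2\ge2mD_j$. □

## 3 Estimates based on a potential function

When $\kappa$ is large, $f$ has an almost constant minimal slope along a long stretch of iterations. The next definition describes such a stretch after this slope and $M$ have been scaled to one.

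**Definition 3.1** A *run of length $N$* consists of vectors $x_k,g_k$ and numbers $f_k$ for $0\le k\le N$, and steps $\alpha_k\ge1$ with $x_{k+1}=x_k-\alpha_kg_k$ for $k<N$. With $\delta_k$ and $\gamma_{k+1}$ defined by (2.1), we require:

- (R1) $f_j\ge f_i+g_i^T(x_j-x_i)+\frac12\|g_i-g_j\|^2$ for all $i,j$.
- (R2) There is a unit vector $e$ with $e^Tg_k\ge1$ for all $k$.
- (R3) $\delta_k\ge\sigma\alpha_k\|g_k\|^2$ and $\gamma_{k+1}>0$ for $k<N$.
- (R4) For $1\le k<N$, either $\alpha_k=1/\gamma_k$, or $\alpha_k<1/\gamma_k$ and $\alpha_k(\|g_k\|^2-1)\ge\frac32\|g_k\|^2$.

Condition (R1) holds for every convex function with $1$-Lipschitz gradient [8, Theorem 2.1.5]. Working with such finite data is the viewpoint of [11]. Any consecutive steps of a run again form a run.

In this section we omit the index $k$, and one or two primes indicate the indices $k+1$ and $k+2$. Define
$$w=\alpha-1,\quad p=\|g\|^2-1,\quad b=\gamma'\|g\|^2,\quad v=p-b,\quad \omega=\frac1{\gamma'}-1=\frac{1+v}{b}.$$

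The first lemma bounds the next gradient from both sides.

**Lemma 3.1** *Any step with $\alpha\ge1$ whose endpoints satisfy (R1) and (R2) has*
$$v\ge0,\qquad p'\le P:=w^2b+v=w^2p+(1-w^2)v.\tag{3.1}$$
*For two consecutive steps of a run there is $\nu\in[0,\sqrt{v'}]$ such that*
$$p'\ge w^2p-\alpha^2v-2\alpha\nu\sqrt v-\alpha'(v'-\nu^2).\tag{3.2}$$

*Proof* Put $F=f-\frac12\|g\|^2$, $z=x-g$ and $\bar g=(wg+g')/\alpha$. Then $z-z'=\alpha\bar g$ and $e^T\bar g\ge1$, while (R1) reads $F_j\ge F_i+g_i^T(z_j-z_i)$. From (2.1) and $\|\alpha\bar g-g'\|=w\|g\|$ we get
$$F-F'=\alpha+\tfrac12(\alpha^2v-w^2p+p')=\alpha\bar g^Tg'+\tfrac12\alpha^2(1+v-\|\bar g\|^2).\tag{3.3}$$
Since $F-F'\ge\alpha\bar g^Tg'$, it follows that $1+v\ge\|\bar g\|^2\ge1$. Condition (R1) also gives $\|g-g'\|^2\le\alpha^2b$. Substituting both bounds into
$$\alpha\|\bar g\|^2=w\|g\|^2+\|g'\|^2-\frac w\alpha\|g-g'\|^2$$
yields $p'\le P$.

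Next, add the inequalities $F\ge F'+\alpha\bar g^Tg'$ and $F\ge F''+(\alpha\bar g+\alpha'\bar g')^Tg''$ with weights $w'/\alpha'$ and $1/\alpha'$. Using (3.3) for the second step, we obtain
$$F-F'\ge\alpha\bar g^T\bar g'-\tfrac12\alpha'(v'-\nu^2),\qquad \nu=(\|\bar g'\|^2-1)^{1/2}.$$
Decomposition along $e$ shows that $\bar g^T\bar g'\ge1-\nu\sqrt v$. Now (3.3) gives (3.2). □

Our aim is to show that $S=3\alpha+2\delta-10$ is nonnegative on average. Put
$$Q(r,w)=(w-1)\big(5-(1+w)r\big),\qquad \delta^\circ=\frac{\alpha(1+2\omega-w)}{2\omega}.$$
By (2.1) we have $\delta=(1+v)\delta^\circ$ and
$$S=Q(p,w)+\alpha^2v=5(w-1)+(1-w^2)b+2\alpha v=Q(1/\omega,w)+2\delta^\circ v.\tag{3.4}$$
Moreover, $\delta\ge0$ and (R4) give
$$w\le1+2\omega,\qquad p\ge b\ge\frac1\omega,\qquad\text{and}\quad w'=\omega\ \text{ or }\ \frac12+\frac3{2p'}\le w'<\omega.\tag{3.5}$$

Write $t_+=\max\{t,0\}$, and let
$$\psi(p)=\begin{cases}p-\frac52+\frac52\log\frac5{2p},&0<p\le\frac52,\\[2pt] 0,&p\ge\frac52,\end{cases}\qquad \varphi(p,w)=\left(\min\left\{\tfrac{10}3-\tfrac83p,\ w-\tfrac76\right\}\right)_+.$$
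The potential of a step is $\Psi=\min\{U,V\}$, where
$$U=\psi(p)+\varphi(p,w),\qquad V=\begin{cases}\psi(\min\{p,\frac54\})-\frac52+\frac{15}2w,&w<\frac13,\\[2pt] +\infty,&w\ge\frac13.\end{cases}$$
The logarithm in $\psi$ is a counterpart, for large $\kappa$, of the certificate that Yang and Yuan [12, 13] use on quadratics. The other terms account for nonquadratic behavior and backtracking.

The function $\psi$ is convex and nonincreasing. For $s\ge0$ and $0<P\le p$,
$$\psi(P)\ge\tfrac52\log(1+s)-sP,\qquad \psi(P)-\psi(p)\ge P-p-\tfrac52\log(P/p).\tag{3.6}$$
We shall need the values
$$\psi_0:=\psi(\tfrac54)=0.4828\ldots,\qquad\psi(\tfrac43)=0.4048\ldots,\qquad\psi(2)=0.0578\ldots$$
The inequality $At+B/t\ge2\sqrt{AB}$ is used without comment.

We begin with steps of length less than $2$.

**Lemma 3.2** *Consider two consecutive steps of a run with $w<1$.*

(a) *We have $S+U'\ge\Psi$.*

(b) *If $w\le\frac12$, then $S+V'\ge h(w):=5w-4.76+\sqrt{30-90w^2}>0$.*

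(c) *If $w\le0.87$ or $\omega\ge0.27$, then $S+\Psi'\ge\Psi$.*

*Proof* (a) We have $U'\ge\psi(P)+\varphi(P,\omega)$. If $w'=\omega$, this follows from monotonicity. Otherwise (3.5) gives $w'-\frac76\ge\frac3{2p'}-\frac23\ge\frac{10}3-\frac83p'$, and it follows again.

Put $X=P/p<1$, so that $w\le\sqrt X$. With $p$ and $P$ held fixed,
$$v=p-\frac{p-P}{1-w^2}\qquad\text{and}\qquad S=5(w-1)+p-P+2(1+w)p-\frac{2(p-P)}{1-w}$$
are concave functions of $w\in[0,1)$. We shall therefore test only the values $w=0,\frac13,\sqrt X$.

*Case 1: $\varphi(P,\omega)=(\frac{10}3-\frac83P)_+$.* Let $T(w)=S+\psi(P)+(\frac{10}3-\frac83P)_+$. The values of $S$ at $0$ and $\frac13$ are $p+P-5$ and $\frac23p+2P-\frac{10}3$. Since $p\ge P$, both $T(0)+\frac52$ and $T(\frac13)$ are at least
$$\psi(P)+2(P-\tfrac54)_+\ge\psi(\min\{p,\tfrac54\}).$$
By (3.6), $T(\sqrt X)-\psi(p)\ge5(\sqrt X-1-\log\sqrt X)\ge0$. Concavity gives $T\ge V$ for $w<\frac13$, and $T\ge\psi(p)=U$ for $\frac13\le w\le\sqrt X$.

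*Case 2: otherwise.* Then $v\le P<\frac54$ and $\varphi(P,\omega)=y:=(\omega-\frac76)_+<\frac{10}3$. Put
$$\zeta=\frac vb=\frac{X-w^2}{1-X}\le\frac{v(7/6+y)}{1+v}.$$
Since $y(\frac97v-1)\le\frac83v^2$ for $0\le y\le\frac{10}3$, we have $\frac{16}7\zeta\le\frac83v+y$. Thus (3.4) and (3.6) give
$$S+\psi(P)+y-\psi(p)\ge T_1(w):=5(w-1)-\tfrac52\log X+\tfrac{12}7\min\{1+w,\tfrac43\}\frac{X-w^2}{1-X}.$$
The function $T_1$ is concave on each of $[0,\frac13]$ and $[\frac13,1)$, and $T_1(\sqrt X)\ge0$. The tangent bound $-\frac52\log X\ge4.68-6X$ yields
$$T_1(0)\ge-8.04+2\sqrt{72/7}>-\tfrac52,\qquad T_1(\tfrac13)\ge-6.94+2\sqrt{256/21}>0.$$
This proves the claim unless $w<\frac13$ and $p>\frac54$.

In that remaining situation we use $y\ge\frac13(1+v-\frac76b)$, which holds because $b<3$ whenever the right side is positive. The function
$$T_2(w)=S+\psi(P)+\tfrac13-\tfrac7{18}p+\tfrac{13}{18}v$$
is then a concave lower bound for $S+\psi(P)+y$. By (3.6) and $p>\frac54$,
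$$T_2(0)=-\tfrac{14}3+\tfrac{11}{18}p+\tfrac{31}{18}P+\psi(P)>-1.41>\psi_0-\tfrac52,$$
$$T_2(\tfrac13)=-3+\tfrac3{16}p+\tfrac{45}{16}P+\psi(P)>0.57>\psi_0.$$
Hence $T_2\ge V$.

(b), (c) The function $h$ is concave, with $h(0)>0.71$ and $h(\frac12)>0.47$, so it is positive. In view of (a), we may assume $V'<\infty$. Then $1/b\le w'=\omega<\frac13$, so $p>3$ and $\Psi\le0$. Also
$$S+V'\ge5w-\tfrac{15}2+(1-w^2)b+2\alpha v+\frac{15}{2b}+\max\{\psi(P),\psi_0\}.$$
Using (3.6) with $s=2$ proves (b). Using $\psi_0$ instead gives the lower bound $5w-7.02+\sqrt{30-30w^2}$, which is concave and is positive at $w=\frac12$ and $w=0.87$. Finally, if $w>0.87$ and $\omega\ge0.27$, then $S\ge(1-w)(\alpha/\omega-5)\ge0$ and $V'\ge\psi_0-0.475>0$. □

The next lemma treats steps of length at least $2$.

**Lemma 3.3** *Consider two consecutive steps of a run with $w\ge1$. If $\omega\ge\frac34$, or if $\omega\ge\frac12$ and $w\le\frac75$, then $S+\Psi'\ge\Psi$.*

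*Proof* Here $w'\ge\frac12$ and $p'\le w^2p$, so $\Psi'\ge\psi(w^2p)$. Put $r=1/\omega\le p$. The difference $\psi(w^2p)-\psi(p)$ is nondecreasing in $p$, and $\varphi$ is nonincreasing in $p$. By (3.4), it suffices to show that
$$W(w):=Q(r,w)+\psi(w^2r)-\psi(r)\ge\varphi(r,w).$$
For $w^2r\le\frac52$ we have $W=5(w-1-\log w)\ge(w-\frac76)_+$. For larger $w$, the function $W=Q(r,w)-\psi(r)$ is concave, with derivative $5-2wr$.

Let $r\le\frac43$. The derivative is at least $1$ up to $w=2/r$, so $W\ge(w-\frac76)_+$ up to that point. In particular, $W(2/r)\ge\frac2r-\frac76\ge(\frac{10}3-\frac83r)_+$. At the largest value allowed by (3.5),
$$W(1+\tfrac2r)-(\tfrac{10}3-\tfrac83r)_+=\tfrac6r-4-\psi(r)-(\tfrac{10}3-\tfrac83r)_+.$$
This expression decreases on $(0,\frac43]$ and is positive at $\frac43$. Concavity settles the interval $[2/r,1+2/r]$.

If $\frac43\le r\le2$, then $\varphi=0$, and we only need $W(\frac75)=2-0.96r-\psi(r)\ge0$. This function of $r$ is concave and positive at both endpoints. □

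In the cases not yet covered we take two steps together. This is where (3.2) is needed.

**Lemma 3.4** *Let $w'=\omega$. If $0\le\eta\le1$, $B>0$, $B\ge\eta\alpha'$ and $B\alpha'\ge\eta\omega\alpha^2$, then*
$$S+\eta p'+Bv'\ge Q(1/\omega,w)+\eta w^2/\omega.$$

*Proof* By (3.2),
$$\eta p'+Bv'\ge\eta(w^2p-\alpha^2v)-2\eta\alpha\nu\sqrt v+B\nu^2\ge\eta(w^2p-\alpha^2v)-\eta^2\alpha^2v/B.$$
Since $p=(1+\alpha'v)/\omega$, we have $w^2p-\alpha^2v=w^2/\omega+(\alpha'/\omega-2\delta^\circ)v$. Add the last expression for $S$ in (3.4). The coefficient of $v$ becomes $2(1-\eta)\delta^\circ+\eta(\alpha'/\omega-\eta\alpha^2/B)$, which is nonnegative. □

**Proposition 3.1** *For any three consecutive steps of a run,*
$$S+\Psi'\ge\Psi\qquad\text{or}\qquad S+S'+\Psi''\ge\Psi.$$

*Proof* By Lemmas 3.2 and 3.3, three regions remain:
$$\text{(I) } 0.87<w<1,\ \omega<0.27;\qquad\text{(II) } w\ge1,\ \omega<\tfrac12;\qquad\text{(III) } w>\tfrac75,\ \tfrac12\le\omega<\tfrac34.$$
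In each of them $w\le\frac52$ and $\Psi\le\psi(1/\omega)<\psi_0$. Also $U''\ge0$. If $V''$ is finite, then $w''\ge1/p'$, so in any case
$$V''\ge\psi_0-\tfrac52+\frac{15}{2p'}\ge\psi_0-\tfrac5{24}p'.\tag{3.7}$$

*Step 1: the case $w'<\omega$.* By (3.5) we are in (III), with $\frac12<w'<\frac34$ and $p'\ge3/(2w'-1)>6$. Thus
$$S'-\tfrac5{24}p'\ge5(w'-1)+\frac{3(19/24-w'^2)}{2w'-1}.$$
The right side decreases in $w'$, exceeds $1$ at $\frac23$, and is positive at $\frac34$. Concavity of $Q(1/\omega,\cdot)$ on $[1,1+2\omega]$ gives $S\ge\min\{0,6\omega-4\}$. This is at least $-1$, and it is zero if $w'\ge\frac23$. Hence $S+S'\ge\frac5{24}p'>\frac54$, and (3.7) gives $S+S'+\Psi''\ge\psi_0$.

From now on $w'=\omega$, and so $S'=5(\omega-1)+(1-\omega^2)p'+\alpha'^2v'$. Since $\alpha\le2\alpha'$ and $\omega(1-\omega)\le\frac14$, Lemma 3.4 applies with $B=\alpha'^2$ and any $\eta\in[0,1-\omega^2]$. The choices $\eta=1-\omega^2$ and $\eta=\frac{19}{24}-\omega^2$, together with (3.7), give
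$$S+S'\ge\Pi(w,\omega):=5(w+\omega-2)+\frac1\omega-w^2\omega,\tag{3.8}$$
$$S+S'+V''\ge\widetilde\Pi(w,\omega):=\Pi(w,\omega)+\psi_0-\frac{5w^2}{24\omega}.\tag{3.9}$$

*Step 2: $S+S'+U''\ge\psi(1/\omega)$.* The function $\Pi$ increases in $w$ in our range. In (III),
$$\Pi\ge-3+3.04\omega+1/\omega>0.487>\psi_0.$$
In (II) with $w\ge1.3$,
$$\Pi\ge-3.5+3.31\omega+1/\omega>0.13>\psi(2).$$

It remains to consider $\omega<\frac12$ and $w\le1.3$. Put
$$s=\frac{\omega(1+\omega)}{1-\omega}\le3\omega,\qquad\eta=1-(1+s)\omega^2\in[0,1-\omega^2],\qquad B=(1-\omega)\alpha'^2.$$
Then $B\ge\eta\alpha'$. For $\omega\le\frac13$, the last hypothesis of Lemma 3.4 follows from $\alpha^2\le5.29<\alpha'^2/\omega$. For $\frac13\le\omega\le\frac12$ we have $s\ge\frac23$, and it follows from
$$\eta\omega\alpha^2\le5.29\left(\omega-\tfrac53\omega^3\right)\le5.29\cdot\frac2{3\sqrt5}<\frac{128}{81}\le(1-\omega)(1+\omega)^3.$$
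Since $S'-sP'=5(\omega-1)+\eta p'+Bv'$, Lemma 3.4 and (3.6) give
$$S+S'+U''\ge J(w):=\Pi(w,\omega)-sw^2\omega+\tfrac52\log(1+s).$$
The function $J$ increases for $w\le1.3$, and $\log(1+s)=\log\frac{1+\omega^2}{1-\omega}\ge\omega+\frac32\omega^2$. In (II), therefore,
$$J(w)\ge J(1)\ge-5+6.5\omega+1/\omega>0.09>\psi(2).$$
In (I) we have $s\le0.47$ and $\psi(1/\omega)=0$, and
$$J(w)\ge J(0.87)\ge-5.65+6.38\omega+3.75\omega^2+1/\omega.$$
The last expression decreases on $(0,0.27]$ and exceeds $0.04$ at $0.27$.

*Step 3: $S+S'+V''\ge\psi(1/\omega)$.* In (I) we have $S\ge0$, so Lemma 3.2(b), applied to the second step, suffices.

Suppose that $\frac15\le\omega\le\frac12$ and $1\le w\le1+\omega$. Concavity of $Q$ in $w$ gives $S\ge4\omega-2$. By Lemma 3.2(b), the sum is at least $h(\omega)+4\omega-2$. This concave function exceeds $0.17>\psi(2)$ at both $\frac15$ and $\frac12$.

In the other cases we use (3.9). For $\frac15\le\omega\le\frac34$ we have $\omega+\frac5{24\omega}\le\frac54$. Since $\frac54(\frac52+\frac75)<5$, it follows that
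$$\widetilde\Pi(w,\omega)\ge\widetilde\Pi(w_0,\omega)\quad\text{whenever }0\le w_0\le\min\{w,\tfrac75\}.$$
There are three possibilities.

(i) If $\frac25\le\omega<\frac34$ and $w\ge\frac75$, then
$$\widetilde\Pi\ge\widetilde\Pi(\tfrac75,\omega)\ge-2.52+3.04\omega+\frac{0.59}\omega\ge0.06+\tfrac{25}{16}(\omega-\tfrac12)_+.$$
The last inequality uses $2\sqrt{3.04\cdot0.59}>2.58$ and $2\sqrt{1.47\cdot0.59}>1.8$. The right side is at least $\psi(1/\omega)$, whose derivative is at most $\frac{25}{16}$.

(ii) If $\frac15\le\omega\le\frac25$ and $w\ge1+\omega$, then $(1+\omega)^2\le1.96$ gives
$$\widetilde\Pi\ge\widetilde\Pi(1+\omega,\omega)\ge-4.94+7.83\omega+\frac{0.79}\omega>0=\psi(1/\omega).$$

(iii) If $\omega<\frac15$ and $w\ge1$, then $w\le\frac75$ by (3.5). For such $w$, the function $\widetilde\Pi(w,\cdot)$ decreases on $(0,\frac15]$. Thus $\widetilde\Pi\ge\widetilde\Pi(w,\frac15)\ge\widetilde\Pi(1,\frac15)>0.24$. □

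Summation gives the required average bound.

**Corollary 3.1** *If all steps of a run are at most $A\ge1$, then $\sum_kS_k\ge-8\log A-30$.*

*Proof* Always $S_k\ge-7$, so we may assume $N\ge4$. Starting at index $0$, apply Proposition 3.1 repeatedly until an index $j\in\{N-3,N-2\}$ is reached. This gives $\sum_kS_k\ge\Psi_0-\Psi_j-21$, where $\Psi_0\ge-\frac52$.

By (3.5) and (3.1), $A\ge w_{j+1}\ge\min\{1/p_j,1/p_{j+1}\}$ and $p_{j+1}\le A^2p_j$. Hence $p_j\ge A^{-3}$, and $\Psi_j\le\frac52\log(\frac52A^3)+\frac{10}3$. □

## 4 Convergence analysis

Corollary 3.1 controls the mean of $3\alpha_k+2\delta_k$, whereas we need the mean of $\delta_k$ alone. The following lemma compares the two. Its proof uses a moving reference point, a device from the last-iterate analysis of Zamani and Glineur [14].

**Lemma 4.1** *For a run of length $N$ and any $\tau>0$,*
$$\sum_{k<N}(\alpha_k-\delta_k)\le\frac\tau2\|g_N\|^2+\frac1{2\tau}\sum_{k<N}\alpha_k^2\|g_k\|^2.$$

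*Proof* Let $\hat f(y)=\max_k\{f_k+g_k^T(y-x_k)\}$. By (R1), $\hat f(x_k)=f_k$. By (R2), every subgradient of $\hat f$ has $e$-component at least $1$. Put
$$\tau_k=\tau+\sum_{k\le j<N}\alpha_j,\qquad E_k=\min_y\Big\{\hat f(y)+\frac{\|x_k-y\|^2}{2\tau_k}\Big\}.$$
Testing $y=x_0-\tau_0e$ gives $E_0\le f_0-\tau_0/2$. Also $E_N\ge f_N-\tau\|g_N\|^2/2$.

Let $y$ attain $E_k$. Then $(x_k-y)/\tau_k$ is a subgradient, so $\|x_k-y\|\ge\tau_k$. Put $\theta=\alpha_k/\tau_k$ and $\tilde y=(1-\theta)y+\theta x_k$. We have
$$\hat f(\tilde y)\le\hat f(y)+\theta g_k^T(x_k-y),\qquad x_{k+1}-\tilde y=(1-\theta)(x_k-y)-\alpha_kg_k.$$
Testing $\tilde y$ in $E_{k+1}$ therefore yields
$$E_{k+1}\le E_k-\frac{\alpha_k\|x_k-y\|^2}{2\tau_k^2}+\frac{\alpha_k^2\|g_k\|^2}{2\tau_{k+1}}\le E_k-\frac{\alpha_k}2+\frac{\alpha_k^2\|g_k\|^2}{2\tau}.$$
Sum over $k$ and use $\tau_0\ge\sum_k\alpha_k$. □

We can now show that the mean decrease along a long run is at least $2-o(1)$.

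**Proposition 4.1** *Put $a=\sigma^3$. There is $C_0=C_0(\sigma)$ such that every run of length $N$ satisfies*
$$d:=2N-\sum_{k<N}\delta_k\le C_0N^{1-a}.$$

*Proof* We use induction on $N$, the case $N=0$ being trivial. We may assume $d>0$. We may also assume $\delta_{N-1}\le2$, since otherwise the last step can be removed. Then $\sum_k\delta_k\le2N$ and $\|g_{N-1}\|^2\le2/\sigma$. Let $\delta_*=\max_k\delta_k$. In the rest of the proof, sums run over $k<N-1$.

Fix $K=K(\sigma)\ge1$ so large that $K\ge\Lambda+10$, where $\Lambda=8\log(K/\sigma)+30$. Suppose that $j$ of the first $N-1$ steps have $\delta_k>K$, and let $Z\ge jK$ be their total decrease. Removing them leaves at most $j+1$ runs, whose steps are at most $K/\sigma$ by (R3). Corollary 3.1 gives
$$\sum S_k\ge-(j+1)\Lambda+2Z-10j\ge Z-\Lambda.$$

Next, $\alpha_k^2\|g_k\|^2\le\delta_k^2/\sigma^2$ and $\sum\delta_k^2\le2KN+Z\delta_*$. Applying Lemma 4.1 to the first $N-1$ steps and optimizing $\tau$, we get
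$$3\sum(\alpha_k-\delta_k)\le3\sqrt{\frac{2(2KN+Z\delta_*)}a}\le6\sqrt{\frac{KN}a}+Z+\frac{9\delta_*}{2a}.$$
Since $\sum S_k\le3\sum(\alpha_k-\delta_k)-5(d-2)$, these estimates imply
$$d\le C_1\sqrt N+\delta_*/a\tag{4.1}$$
with $C_1=C_1(\sigma)$.

On the other hand, remove a step attaining $\delta_*$ and apply the induction hypothesis to the two remaining runs. Concavity of $t^{1-a}$ gives
$$d\le2^aC_0N^{1-a}+2-\delta_*.\tag{4.2}$$
Add $a$ times (4.1) to (4.2). As $2^a\le1+\frac34a$ for $a\le\frac18$,
$$(1+a)d\le\left((1+\tfrac34a)C_0+2+aC_1\right)N^{1-a}.$$
The induction closes with $C_0=4C_1+8/a$. □

The next theorem is our main result.

**Theorem 4.1** *Let (1.2) hold. There is a constant $C$, depending only on $\sigma$, with the following property. For every $m$-strongly convex $f:\mathbb R^n\to\mathbb R$ with $M$-Lipschitz gradient and every $x_0$, Algorithm 2.1 satisfies*
$$\frac m2\|x_k-x^*\|^2\le D_k\le2\left(1-\frac4\kappa+\frac C{\kappa^{1+\sigma^3/7}}\right)^kD_0\qquad(k\ge0).$$

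*Proof* The first inequality follows from strong convexity. Put $N=\lceil\kappa^{1/7}\rceil$ and $R=4N^2/\sigma$, so that $R^3/\kappa=O(\kappa^{-1/7})$. Since $D_k$ is nonincreasing, bounded $\kappa$ is covered by enlarging $C$. We may thus assume $14R^3\le\kappa$ and $C_0N^{-a}\le2$. In particular, $8N\le\kappa$.

Dividing $f$ and the $\gamma_j$ by $M$, and multiplying the steps by $M$, preserves the iterates and all relations for $j\ge1$. Hence we take $M=1$.

Fix $k\ge1$ with $D_k>0$, and put $s_0=\sqrt{2D_k/\kappa}$. We claim that
$$f_k-f_{k+N}\ge\left(1-\frac{14R^3}\kappa\right)\left(2N-C_0N^{1-a}\right)s_0^2.\tag{4.3}$$
We may suppose $f_k-f_{k+N}\le2Ns_0^2\le D_k/2$. For $k\le j<k+N$ this implies
$$\|g_j\|^2\ge s_0^2/2,\qquad\sigma\alpha_j\|g_j\|^2\le2Ns_0^2.$$
As $\beta>\frac34$, we get $\alpha_j\|g_j\|/\beta\le Rs_0/N$. Therefore the ball of radius $Rs_0$ about $x_k$ contains $x_k,\dots,x_{k+N}$ and the last rejected point of each shortened step. Since $\alpha_k\ge1$, we also have $\|g_k\|\le Rs_0$. Convexity then gives
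$$\|x_k-x^*\|\ge D_k/\|g_k\|\ge\kappa s_0/(2R).$$

For $y$ in this ball,
$$\|\nabla f(y)\|\le2Rs_0,\qquad f(y)-f(x^*)\ge(1-2R^2/\kappa)D_k.$$
By strong convexity,
$$\nabla f(y)^T(y-x^*)\ge f(y)-f(x^*)+\frac{\|y-x^*\|^2}{2\kappa}\ge s_0\sqrt{1-2R^2/\kappa}\;\|y-x^*\|.$$
With $e=(x_k-x^*)/\|x_k-x^*\|$, it follows that
$$e^T\nabla f(y)\ge s_0\left[\left(1-\frac{2R^2}\kappa\right)^{3/2}-\frac{4R^3}\kappa\right]\ge s_1:=s_0\left(1-\frac{7R^3}\kappa\right).$$

Divide all points and gradients by $s_1$, and all function values by $s_1^2$. Steps and curvatures are unchanged, and (R1)–(R3) hold for the steps $k,\dots,k+N-1$. If step $j$ is shortened, apply the inequality $v\ge0$ of Lemma 3.1 to the rejected step $\alpha_j/\beta$. In the scaled variables it says
$$\Gamma_j(\alpha_j/\beta)\|g_j\|^2\le\|g_j\|^2-1.$$
Together with (2.2), this gives (R4). We have obtained a run, so Proposition 4.1 proves (4.3).

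Thus $D_{k+N}\le(1-N\mu)D_k\le(1-\mu)^ND_k$ for all $k\ge1$, where
$$\mu=\frac4\kappa\left(1-\frac{14R^3}\kappa\right)\left(1-\frac{C_0}{2N^a}\right)\ge\frac4\kappa-\frac C{\kappa^{1+a/7}}.$$
By monotonicity, $D_k\le(1-\mu)^{k-N}D_0$ for every $k$. Finally, $(1-\mu)^N\ge1-4N/\kappa\ge\frac12$. □

We turn to twice continuously differentiable objectives. The following theorem applies in particular to all strictly convex quadratics, with no restriction on $\lambda_n/\lambda_1$. Its proof adapts the empirical-measure argument of [12] to the line search.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, let $f$ be twice continuously differentiable near $x^*$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H=\nabla^2f(x^*)$. Then, for every $x_0$,*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\frac{\lambda_n-\lambda_1}{\lambda_n+\lambda_1}.$$

*Proof* By Lemma 2.1, $x_k\to x^*$. We may assume that $\chi=\limsup k^{-1}\log\|g_k\|$ is finite. Work in an orthonormal eigenbasis of $H$, and put $u_k=g_k/\|g_k\|$ and $\rho_k=\|g_{k+1}\|/\|g_k\|$. Continuity of the Hessian gives
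$$\rho_ku_{k+1}=(I-\alpha_kH)u_k+o(1),\qquad\Gamma_k(\alpha)=u_k^THu_k+o(1),$$
uniformly for bounded $\alpha>0$. By (2.2),
$$\gamma_{k+1}\le1/\alpha_{k+1}\le\max\{\gamma_{k+1},\Gamma_{k+1}(\alpha_{k+1}/\beta)\}.$$

The vectors $(u_k,\alpha_k,\rho_k,u_{k+1},\alpha_{k+1})$ lie in a compact set. Along a subsequence realizing $\chi$, their empirical measures converge to the law of a random vector $(u,\alpha,\rho,u',\alpha')$. The pairs $(u,\alpha)$ and $(u',\alpha')$ have the same law. Almost surely, $\rho u'=(I-\alpha H)u$, and $1/\alpha'$ lies between $u^THu$ and $u'^THu'$. Upper semicontinuity gives $\mathbb E\log\rho\ge\chi$, so $\rho>0$ almost surely and $\log\rho$ is integrable.

The coordinate support of $u'$ is contained in that of $u$. Since the laws agree, the supports coincide almost surely. Condition on a value $\mathcal I$ of this support for which $\mathbb E\log\rho\ge\chi$ still holds. The equality of laws is preserved. For $i\in\mathcal I$, the $i$th coordinates satisfy
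$$\log|u'^{(i)}|-\log|u^{(i)}|=\log|1-\alpha\lambda_i|-\log\rho.$$
The left side is a difference of identically distributed variables, and its positive part is integrable. Truncating both variables and using monotone convergence shows that its mean is zero. Jensen's inequality now gives $\exp\chi\le\mathbb E|1-\alpha\lambda_i|$.

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues indexed by $\mathcal I$. Then $1/\alpha\in[\lambda_-,\lambda_+]$ almost surely, whence
$$\exp\chi\le\min\{1-\lambda_-\mathbb E\alpha,\ \lambda_+\mathbb E\alpha-1\}\le\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\le\frac{\lambda_n-\lambda_1}{\lambda_n+\lambda_1}.$$
The theorem follows from $m\|x_k-x^*\|\le\|g_k\|$. □

Sharpness is shown by the balanced orbit known for the BB method [7, 12], which the line search leaves unchanged.

**Example 4.1** Given $\kappa>1$, put $m=2/(\kappa+1)$ and $M=\kappa m$. Take $f(x)=\frac12x^T\operatorname{diag}(m,M)x$ and $x_0=(1/m,1/M)^T$. By induction, $\gamma_k=1$, the step $\alpha_k=1$ is accepted, and $g_k=c^k(1,(-1)^k)^T$. Hence
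$$D_k=c^{2k}D_0,\qquad c^2\ge1-4/\kappa.$$
Equality holds in Theorem 4.2, and the constant $4$ in Theorem 4.1 cannot be replaced by a larger one.

## 5 Conclusion

For fixed parameters satisfying (1.2) and $\kappa\to\infty$, the SM method reaches $D_k\le\varepsilon D_0$ within
$$\left\lceil\left(\tfrac14+o(1)\right)\kappa\log(2/\varepsilon)\right\rceil$$
iterations on every strongly convex function with Lipschitz gradient. Example 4.1 requires at least $\frac14(\kappa-1)\log(1/\varepsilon)$ iterations. The leading coefficient is therefore exact, and it does not depend on $\sigma$ or $\beta$. The bound in [10] is at best of order $\sigma^{-1}\kappa^2\log(1/\varepsilon)$.

Our estimates count iterations rather than function evaluations. The remainder in Theorem 4.1 has not been optimized, and for small $\sigma$ it becomes negligible only at extremely large $\kappa$. For moderate $\kappa$, Lemma 2.1 and Theorem 4.2 are the informative statements. We leave open the true size of the remainder, and whether the constant $3/4$ in (1.2) can be lowered.
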